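# A short proof of the high-dimensional consistency properties of AIC, BIC and $C_p$ for dimensionality in canonical correlation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider AIC, BIC and $C_p$ as estimators of the number of nonzero canonical correlations between $p$ and $q$ jointly normal variables, from $n+1$ observations. Fujikoshi (2017a) gave conditions for their consistency, and for the inconsistency of BIC, when $q$ is fixed, $p\to\infty$ and $p/n\to c\in[0,1)$. His proof rests on limiting distributions of the sample canonical correlations. We prove the three theorems from one second-moment calculation and the minimax principle. The calculation does not involve the population correlations. It therefore covers both of his regimes and the case $c=0$ together, and needs no condition on multiplicities.

*AMS 2020 Mathematics Subject Classification.* 62H12, 62H20.

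*Key words and phrases.* AIC, BIC, Canonical correlation analysis, $C_p$, Consistency, Dimensionality, Minimax principle.

## §1. Introduction

The subject of this paper is the selection of the dimensionality in canonical correlation analysis between normal vectors with $p$ and $q\ (\le p)$ components, from a sample of size $n+1$. Fujikoshi and Veitch (1979) introduced versions of AIC and $C_p$ for this purpose, and Gunderson and Muirhead (1997) examined BIC. With $p$ and $q$ fixed, BIC is consistent, while the other two criteria can overestimate with positive limiting probability.

The picture changes when

$$q\ \text{is fixed},\qquad p\to\infty,\qquad n\to\infty,\qquad c_n:=p/n\to c\in[0,1). \tag{1.1}$$

Fujikoshi (2017a) showed that AIC is then consistent for $c<c_{\rm a}\approx0.797$, and $C_p$ for $c<1/2$, provided the nonzero correlations exceed explicit thresholds. For BIC he showed inconsistency when $c>0$ and the nonzero correlations stay away from one, and consistency when they approach one at a specified rate. Fujikoshi and Sakurai (2016) have parallel results for the multivariate linear model.

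The probabilistic part of Fujikoshi's proof is a lemma on the limits of the sample correlations. It is deduced from the limiting distributions in Fujikoshi (2017b), has a separate statement for each of two regimes, and assumes that the multiplicities of the population correlations do not vary. Bao, Hu, Pan and Zhou (2019) obtain limits by random matrix theory, but for $q$ proportional to $n$.

We show that no limiting distribution is needed. Three normalized pieces of the data form an $n\times3q$ matrix whose law is free of parameters and whose columns are nearly orthonormal. This gives every transformed sample root up to a factor tending to one (Lemma 6.1). Each step from dimension $j-1$ to $j$ is then decided by comparing a deterministic number with one, as long as that number stays away from one. Since the error is relative, the same estimate handles zero, bounded and diverging population roots. It also handles $c=0$, where it is not enough to know that the noise roots tend to zero.

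The tools are classical. The regression form of the normal model is standard (Anderson (2003)). Passing from a near isometry to relative eigenvalue bounds is the idea of Ostrowski (1959); Avron, Boutsidis, Toledo and Zouzias (2014) use near isometries to approximate canonical correlations. Reading a rank criterion as a threshold on eigenvalues is as in Bunea, She and Wegkamp (2011, Proposition 1). The common treatment of AIC and BIC follows Fujikoshi (2017a). Our contribution is the short proof obtained by combining these devices.

Section 2 recalls the criteria and Section 3 states the theorems. Section 4 compares the deterministic numbers with published simulations, and Section 5 contains some remarks. The complete proof is in the Appendix.

## §2. The criteria for estimation of dimensionality

Let $\mathbf S$ be the sample covariance matrix of $n+1$ independent observations of $(\boldsymbol x',\boldsymbol y')'\sim \mathrm N_{p+q}(\boldsymbol\mu,\boldsymbol\Sigma)$. Here $\boldsymbol x$ is $p\times1$, $\boldsymbol y$ is $q\times1$, $q\le p$, and $\boldsymbol\Sigma$ is positive definite. We take $n\ge p+q$, which holds eventually under (1.1). Partition $\boldsymbol\Sigma$ and $\mathbf S$ accordingly.

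The squared population canonical correlations $\rho_1^2\ge\cdots\ge\rho_q^2$ are the eigenvalues of $\boldsymbol\Sigma_{22}^{-1}\boldsymbol\Sigma_{21}\boldsymbol\Sigma_{11}^{-1}\boldsymbol\Sigma_{12}$. Their sample versions $r_1^2\ge\cdots\ge r_q^2$ are defined in the same way from $\mathbf S$. Put

$$\gamma_j=\frac{\rho_j}{(1-\rho_j^2)^{1/2}},\qquad d_j=\frac{r_j}{(1-r_j^2)^{1/2}}. \tag{2.1}$$

Since $-\log(1-r_j^2)=\log(1+d_j^2)$, all three criteria have the form

$$G_j=n\sum_{i=j+1}^q f(d_i^2)-\nu(p-j)(q-j),\qquad j=0,\ldots,q, \tag{2.2}$$

with the following choices.

| Criterion | $f(x)$ | $\nu$ | Minimizer of $G_j$ |
|---|---|---|---|
| AIC | $\log(1+x)$ | $2$ | $\hat j_{\rm A}$ |
| BIC | $\log(1+x)$ | $\log n$ | $\hat j_{\rm B}$ |
| $C_p$ | $x$ | $2$ | $\hat j_{\rm C}$ |

We write $\hat j$ for any of the three minimizers. Ties may be broken arbitrarily.

## §3. High-dimensional properties

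The covariance matrix, and hence each $\rho_j$, may depend on $n$. We use the following assumptions.

- **B1.** The sample is as in Section 2, and the number $j_*$ of nonzero $\rho_j$ is fixed.
- **B2.** The framework (1.1) holds.
- **B3.** For $1\le i\le j_*$, $\rho_i\to\rho_{i0}<1$.
- **B4.** For $1\le i\le j_*$, $\gamma_i/\sqrt p\to\theta_{i0}\in(0,\infty)$.

An estimator is *consistent* if $\Pr(\hat j=j_*)\to1$. Conditions on $\rho_{j_*0}$ are void when $j_*=0$. Let $c_{\rm a}\approx0.797$ be the root in $(0,1)$ of $\log(1-c)+2c=0$. The next three theorems are those of Fujikoshi (2017a), with his numbering.

**Theorem 3.1.** *Under B1 and B2 with $c<c_{\rm a}$, the estimator $\hat j_{\rm A}$ is consistent in each of the following cases:*

1. *B3 holds and $-\log(1-\rho_{j_*0}^2)>2c+\log(1-c)$;*
2. *B4 holds.*

**Theorem 3.2.** *Assume B1 and B2.*

1. *If $c>0$ and B3 holds, then $\Pr(\hat j_{\rm B}=0)\to1$. Thus $\hat j_{\rm B}$ is inconsistent whenever $j_*\ge1$.*
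2. *If B4 holds, then $\hat j_{\rm B}$ is consistent.*

**Theorem 3.3.** *Under B1 and B2 with $c<1/2$, the estimator $\hat j_{\rm C}$ is consistent in each of the following cases:*

1. *B3 holds and $\rho_{j_*0}^2/(1-\rho_{j_*0}^2)>c(1-2c)$;*
2. *B4 holds.*

All three follow from one rule. Define the nonrandom quantities

$$\delta_j=\frac{p+n\gamma_j^2}{n-p},\qquad T_j=\frac{n f(\delta_j)}{\nu p},\qquad j=1,\ldots,q. \tag{3.1}$$

Both are nonincreasing in $j$. For the three criteria,

$$T_j^{\rm A}=\frac{\log(1+\gamma_j^2)-\log(1-c_n)}{2c_n},\qquad T_j^{\rm B}=\frac{2\,T_j^{\rm A}}{\log n},\qquad T_j^{\rm C}=\frac{c_n+\gamma_j^2}{2c_n(1-c_n)}. \tag{3.2}$$

**Theorem 3.4.** *Assume B1 and B2. For each criterion and each $j\in\{1,\ldots,q\}$,*

$$\Pr(\hat j\ge j)\to\begin{cases}1&\text{if }\liminf T_j>1,\\[2pt] 0&\text{if }\limsup T_j<1.\end{cases}$$

**Remark.** A few points in the printed statements of Fujikoshi (2017a) need to be read in the light of the rest of that paper.

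- We define $\gamma_j$ with the square root, as in his equation (3.2) and his Lemma 6.1. The root is missing in his B3.
- In B4 we include $i=j_*$ and take $\theta_{i0}>0$, as his Lemma 6.1 does.
- In Theorem 3.1(1) we use the limit $\rho_{j_*0}$, as his Theorem 3.3(1) does.
- The inconsistency of BIC requires $j_*\ge1$, because BIC is consistent when $j_*=0$.

The second and third readings cannot be avoided. If $c=0$ and $\gamma_{j_*}=1/n$, then $T_{j_*}^{\rm A}$ and $T_{j_*}^{\rm C}$ tend to $1/2$, and $T_{j_*}^{\rm B}\to0$. By Theorem 3.4 all three criteria underestimate, although $\rho_{j_*}>0$ for every $n$.

## §4. Numerical study

We have run no new simulation, and nothing in this section is used in the proofs. We evaluate (3.2) for the largest case of design (a) in Fujikoshi (2017a). It has $(n,p,q)=(600,100,5)$, $j_*=3$ and $(\rho_1^2,\rho_2^2,\rho_3^2)=(1600,900,400)/2521$. Let $k$ be the number of $T_j$ exceeding one.

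| | $T_1$ | $T_2$ | $T_3$ | $T_4=T_5$ | $k$ | Reported rate of selecting $k$ |
|---|---|---|---|---|---|---|
| AIC | 3.57 | 1.87 | 1.07 | 0.55 | 3 | 0.70 |
| BIC | 1.12 | 0.59 | 0.33 | 0.17 | 1 | 0.91 |
| $C_p$ | 6.85 | 2.60 | 1.28 | 0.60 | 3 | 0.96 |

The last column is taken from Tables 1–3 of that paper. For each criterion, $k$ is the dimension selected most often. The slow convergence of AIC agrees with $T_3^{\rm A}$ being close to one. BIC still prefers dimension one to its limit zero, and $T_1^{\rm B}$ decreases only like $1/\log n$.

## §5. Concluding remarks

Under B1 and B2, the argument also shows that the thresholds are sharp. If $j_*<q$ and $c>c_{\rm a}$ (respectively $c>1/2$), then AIC (respectively $C_p$) overestimates with probability tending to one, by (6.5) and Theorem 3.4. If $j_*\ge1$, B3 holds, and the inequality in Theorem 3.1(1) or 3.3(1) is strictly reversed, then the corresponding criterion underestimates with probability tending to one, by (6.6) or (6.7). We make no claim in the cases of equality.

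The proof uses the fixedness of $q$ only to make the error terms in (6.1) and (6.4) vanish uniformly in $j$. For this $q^2/p\to0$ suffices. Theorems 3.1–3.4 therefore remain true for such growing $q$, with $j_*$ fixed and the other assumptions unchanged. Nonnormal samples and $q$ proportional to $n$ are not treated here.

## §6. Appendix: The proofs of Theorems 3.1–3.4

We use two textbook facts.

- The matrix $n\mathbf S$ is distributed as the Gram matrix of an $n\times(p+q)$ matrix with independent $\mathrm N_{p+q}(\mathbf 0,\boldsymbol\Sigma)$ rows (Anderson (2003), Section 3.3).
- The minimax principle of Courant and Fischer: for symmetric $A$ and positive definite $B$, the $j$th largest eigenvalue of $B^{-1}A$ is
$$\max_{\dim L=j}\ \min_{0\ne v\in L}\ \frac{v'Av}{v'Bv}.$$

**Lemma 6.1.** *In the setting of Section 2, for every $\boldsymbol\Sigma$ and every $0<t<1$,*

$$\Pr\left(\frac{1-t}{1+t}\le\frac{d_j^2}{\delta_j}\le\frac{1+t}{1-t}\ \text{ for all } j\right)\ge1-\frac{q(q+1)}{t^2}\left(\frac4p+\frac1{n-p}\right). \tag{6.1}$$

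*Proof.* Canonical correlations are unchanged by nonsingular linear transformations of $\boldsymbol x$ and of $\boldsymbol y$. By the singular value decomposition of $\boldsymbol\Sigma_{11}^{-1/2}\boldsymbol\Sigma_{12}\boldsymbol\Sigma_{22}^{-1/2}$, we may suppose that both vectors have identity covariance, with $\mathrm{Cov}(x_j,y_j)=\rho_j$ and all other cross-covariances zero. After dividing $y_j$ by $(1-\rho_j^2)^{1/2}$, we may thus take $n\mathbf S=(X,Y)'(X,Y)$ with

$$Y=U\Gamma+Z,\qquad \Gamma=\mathrm{diag}(\gamma_1,\ldots,\gamma_q).$$

Here $X\ (n\times p)$ and $Z\ (n\times q)$ are independent matrices of independent standard normal entries, and $U$ consists of the first $q$ columns of $X$. Almost surely $(X,Y)$ has full column rank.

Let $P$ be the orthogonal projection onto the column space of $X$, and let $Q=I_n-P$. The $r_j^2$ are the eigenvalues of $(Y'Y)^{-1}Y'PY$. Since $Y'Y=Y'PY+Y'QY$, the $d_j^2$ are the eigenvalues of $(Y'QY)^{-1}Y'PY$.

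Consider the $n\times3q$ matrix

$$V=\left(\frac{U}{\sqrt n},\ \frac{PZ}{\sqrt p},\ \frac{QZ}{\sqrt{n-p}}\right).$$

As $PU=U$ and $PQ=0$,

$$V'V=\begin{pmatrix}U'U/n&U'Z/\sqrt{np}&0\\ Z'U/\sqrt{np}&Z'PZ/p&0\\ 0&0&Z'QZ/(n-p)\end{pmatrix}.$$

Each diagonal block is distributed as $k^{-1}\sum_{i=1}^k g_ig_i'$, with independent $g_i\sim\mathrm N_q(\mathbf 0,I_q)$ and $k=n,\ p,\ n-p$ respectively. For the last two blocks, condition on $X$ and use an orthonormal basis diagonalizing $P$. Such a block has mean $I_q$, and its entries have variance $2/k$ on the diagonal and $1/k$ off it. The entries of $U'Z/\sqrt{np}$ have mean zero and variance $1/p$. Summing over the entries gives, in the Frobenius norm,

$$\mathrm E\|V'V-I_{3q}\|_F^2=q(q+1)\left(\frac1n+\frac1p+\frac1{n-p}\right)+\frac{2q^2}{p}.$$

By Markov's inequality, the event $\|V'V-I_{3q}\|_F\le t$ has probability at least the right side of (6.1). On this event,

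$$(1-t)|w|^2\le|Vw|^2\le(1+t)|w|^2\qquad\text{for all } w\in\mathbb R^{3q}. \tag{6.2}$$

For every $v\in\mathbb R^q$ we have

$$PYv=V\begin{pmatrix}\sqrt n\,\Gamma v\\ \sqrt p\,v\\ 0\end{pmatrix},\qquad QYv=V\begin{pmatrix}0\\ 0\\ \sqrt{n-p}\,v\end{pmatrix}.$$

Put $\Delta=(n\Gamma^2+pI_q)/(n-p)=\mathrm{diag}(\delta_1,\ldots,\delta_q)$. Applying (6.2) to both vectors yields, for all $v\ne0$,

$$\frac{1-t}{1+t}\cdot\frac{v'\Delta v}{v'v}\ \le\ \frac{v'Y'PYv}{v'Y'QYv}\ \le\ \frac{1+t}{1-t}\cdot\frac{v'\Delta v}{v'v}.$$

Taking the max–min over $j$-dimensional subspaces proves the lemma. $\square$

### The proof of Theorem 3.4

From (2.2),

$$G_{i-1}-G_i=nf(d_i^2)-\nu(p+q+1-2i). \tag{6.3}$$

Each $f$ is increasing and concave with $f(0)=0$, so $f(\lambda x)/f(x)$ lies between $1$ and $\lambda$ for all $\lambda,x>0$. Under B2, Lemma 6.1 gives $\max_i|d_i^2/\delta_i-1|\to0$ in probability, and the same therefore holds for $f(d_i^2)/f(\delta_i)$. Dividing (6.3) by $\nu p$, we get, uniformly in $i$,

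$$\frac{G_{i-1}-G_i}{\nu p}=T_i\{1+o_p(1)\}-1+O(q/p). \tag{6.4}$$

Recall that $T_1\ge\cdots\ge T_q$. If $\liminf T_j>1$, then $G_0>\cdots>G_j$ with probability tending to one, which forces $\hat j\ge j$. If $\limsup T_j<1$, then $G_{j-1}<\cdots<G_q$ with probability tending to one, which forces $\hat j<j$. $\square$

### The proofs of Theorems 3.1, 3.2 and 3.3

*Overestimation.* Suppose $j_*<q$, since otherwise overestimation is impossible. Let $\ell(c)=-c^{-1}\log(1-c)=1+c/2+c^2/3+\cdots$, with $\ell(0)=1$. This function is strictly increasing on $[0,1)$, and $\ell(c_{\rm a})=2$. For $j=j_*+1$ we have $\gamma_j=0$, so (3.2) gives

$$T_j^{\rm A}\to\frac{\ell(c)}2,\qquad T_j^{\rm B}\to0,\qquad T_j^{\rm C}\to\frac1{2(1-c)}. \tag{6.5}$$

These limits are below one for $c<c_{\rm a}$, $c<1$ and $c<1/2$ respectively. In these ranges Theorem 3.4 gives $\Pr(\hat j>j_*)\to0$, whatever the nonzero correlations are.

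*Underestimation.* Suppose $j_*\ge1$, since otherwise underestimation is impossible. By Theorem 3.4, each consistency assertion now follows once we show $\liminf T_{j_*}>1$. From (3.2),

$$2c_n\,(T_{j_*}^{\rm A}-1)=-\log(1-\rho_{j_*}^2)-\{2c_n+\log(1-c_n)\}, \tag{6.6}$$

$$2c_n(1-c_n)\,(T_{j_*}^{\rm C}-1)=\gamma_{j_*}^2-c_n(1-2c_n). \tag{6.7}$$

In case (1) of Theorems 3.1 and 3.3, the respective right side has a positive limit by hypothesis. Under B4, both right sides tend to infinity. The factors $2c_n$ and $2c_n(1-c_n)$ lie in $(0,2)$, so $\liminf T_{j_*}>1$ in every case. This proves Theorems 3.1 and 3.3.

For BIC under B4, we have $\log(1+\gamma_{j_*}^2)=\log p+O(1)$ and $c_n\log n=c_n\log p-c_n\log c_n\le c_n\log p+1$. Hence

$$\frac1{T_{j_*}^{\rm B}}\le\frac{c_n\log n}{\log(1+\gamma_{j_*}^2)}\le\frac{c_n\log p+1}{\log p+O(1)}\to c<1,$$

which proves Theorem 3.2(2).

Finally, under B3 with $c>0$, the sequence $T_1^{\rm A}$ is bounded, so $T_1^{\rm B}=2T_1^{\rm A}/\log n\to0$. Theorem 3.4 with $j=1$ gives $\Pr(\hat j_{\rm B}=0)\to1$, which is Theorem 3.2(1). $\square$
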